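# Time-Invariant Off-Policy TD Rules Provably Need a Second Weight Vector

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much memory is needed for convergent off-policy temporal-difference (TD) learning with $d$ linear features. Gradient TD methods converge by learning $d$ auxiliary variables alongside the $d$ value weights. We prove that none of these variables can be saved. Consider any time-invariant rule, linear or nonlinear, that processes one transition at a time and whose mean dynamics converge stably. If it has fewer than $d$ auxiliary variables, then its worst-case limiting error is no smaller than that of always predicting zero. This holds for every discount factor in $(0,1)$, on realizable problems whose TD matrix has condition number one. The proof is topological. We also show that the bound applies to projected rules and to convex–concave objectives, and that a nonlinear readout saves at most one variable in exact recovery. Finally, linear rules with an external clock can converge with only $k\ge1$ auxiliary variables, and their optimal normalized rate is $\Theta(k/d)$.

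## 1 Introduction

Off-policy temporal-difference (TD) learning estimates the value function of a policy from transitions whose starting states follow some other distribution (Sutton and Barto, 2018). With $d$ linear features, TD(0) stores $d$ weights and updates them after each transition. It converges on-policy, but off-policy it can diverge even when the value function is exactly representable (Baird, 1995; Tsitsiklis and Van Roy, 1997).

Gradient TD (Sutton et al., 2008) removed this instability by learning a second vector of $d$ weights. Its successors have changed the objective, the step sizes and the regularization, and have kept the second vector (Sutton et al., 2009; Liu et al., 2015; Ghiassian et al., 2020; Na and Lee, 2026). Sutton and Barto (2018, Chapter 11) list that vector as a cost of the approach, and several methods have been designed to avoid it. The question behind these efforts is:

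> *Can a rule that sees one transition at a time converge to the off-policy TD solution without a full second weight vector?*

The known alternatives change either the target or the data. Regularized TD (Diddigi et al., 2020) and single-sample residual gradient (Baird, 1995) have biased limits. Emphatic TD (Sutton et al., 2016) carries a trace along a trajectory and has a different fixed point. Yao (2023) and Qian and Zhang (2025) combine two separate transitions in each update.

The known negative results do not answer the question either. Counterexamples such as those of Baird (1995) and Manek and Kolter (2022) defeat particular algorithms. Statistical lower bounds (Wang et al., 2021; Amortila et al., 2020) defeat all algorithms, gradient TD included. To our knowledge, no earlier result rules out a nonlinear rule with a few auxiliary variables, or with none.

In this work, we formalize the question through the mean dynamics on which the ODE method rests (Borkar and Meyn, 2000), and we answer it for time-invariant rules. With $d$ auxiliary variables, gradient TD is exact. With $d-1$, no stably convergent rule beats the zero predictor in the worst case.

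The proof compares two responses to a change in the rewards. On our problems, the *immediate* response of a rule does not depend on the TD matrix, whereas the *long-run* response of an accurate rule must invert that matrix. Stability yields a continuous deformation of one response into the other. When the TD matrix ranges over all reflections, this deformation requires $2d$ dimensions.

We prove the following results.

- **Exact threshold.** The best worst-case error drops from the trivial value to zero at exactly $d$ auxiliary variables (Theorem 3.1 and Corollary 3.1). The lower bound does not require the rule to be a gradient method.
- **Projections, objectives and readouts.** The lower bound holds for projected rules and for convex–concave objectives (Corollary 3.2). Exact recovery through any smooth readout needs at least $2d-1$ state variables (Theorem 3.2).
- **Time-varying rules.** With an external clock, one auxiliary variable suffices. For linear rules with $k\le d$ auxiliary variables and bounded gain, the optimal rate is $\Theta(k/d)$ (Theorem 3.3).

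**Additional related work:** Appendix A discusses further literature and the origins of our tools.

## 2 Preliminaries

Throughout, $d\ge2$ and $\gamma\in(0,1)$ are fixed. Norms are Euclidean norms or the induced operator norms. A matrix is *Hurwitz* if all its eigenvalues have negative real part.

### 2.1 Off-policy evaluation

We use the sampling model of Sutton et al. (2008). A state $s$ is drawn from a sampling distribution, and the target policy generates a reward $r$ and a next state $s'$. The learner observes $\xi=(\phi,r,\phi')$, where $\phi=\phi(s)$ and $\phi'=\phi(s')$ are feature vectors in $\mathbb R^d$. Define
$$
A=\mathbb E[\phi(\phi-\gamma\phi')^\top],\qquad b=\mathbb E[r\phi].
$$
When $A$ is invertible, the TD solution is $w^\star=A^{-1}b$. The problem is *realizable* if the value of every state $s$ equals $\phi(s)^\top w^\star$.

### 2.2 Update rules

A *rule with $k$ auxiliary variables* has a state $z=(w,y)\in\mathbb R^d\times\mathbb R^k$, where $w$ is its estimate of $w^\star$. It performs the updates
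$$
z_{j+1}=z_j+\alpha_j\,g(z_j,\xi_j).
$$
We require only that $g(\cdot,\xi)$ be locally Lipschitz for each $\xi$, and we do not restrict its computational cost. The *mean dynamics* of the rule are
$$
\dot z=F(z):=\mathbb E[g(z,\xi)],\tag{1}
$$
and an *equilibrium* is a zero of $F$. Regularizers, clipping and fixed ratios between step sizes can be absorbed into $g$. Momentum terms, running averages and learned preconditioners are part of $y$.

### 2.3 Gradient TD

Let $\delta=r+\gamma w^\top\phi'-w^\top\phi$. The GTD rule of Sutton et al. (2008) has $k=d$ and $g=\big((\phi-\gamma\phi')\phi^\top y,\ \delta\phi-y\big)$. Its mean dynamics are
$$
\dot w=A^\top y,\qquad \dot y=b-Aw-y.\tag{2}
$$
The eigenvalues of this linear system solve $\lambda^2+\lambda+\sigma^2=0$, where $\sigma$ ranges over the singular values of $A$. Hence $(w^\star,0)$ is globally exponentially stable whenever $A$ is invertible.

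## 3 Main Results

Section 3.1 constructs one family of problems that serves for all rules. Section 3.2 establishes the threshold on that family. Sections 3.3 and 3.4 treat nonlinear readouts and time-varying rules.

### 3.1 A well-conditioned family of problems

Let $H$ be an orthogonal $d\times d$ matrix and let $\beta\in\mathbb R^d$ satisfy $\|\beta\|\le1$. Put $M=(I-H)/2$, whose entries lie in $[-1,1]$. The problem $\theta=(H,\beta)$ has source states $1,\dots,d$, relay states $1^\pm,\dots,d^\pm$, and a terminal state. Their features are
$$
\phi(i)=e_i,\qquad \phi(j^\pm)=\pm\frac{4d}{\gamma}e_j,\qquad \phi(\text{terminal})=0.
$$
The sampling distribution is uniform on the source states. From source state $i$, the process

- moves to $j^\pm$ with reward $0$, with probability $(1\pm M_{ij})/(4d)$;
- terminates with reward $\pm2$, with probability $(1\pm\beta_i)/4$.

These probabilities sum to one. They give $\gamma\,\mathbb E[\phi'\mid i]=2M^\top e_i$ and $\mathbb E[r\mid i]=\beta_i$, so
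$$
A=\frac Hd,\qquad b=\frac\beta d,\qquad w^\star_\theta=H^\top\beta.\tag{3}
$$
From a relay state $s$, the process terminates with reward $\phi(s)^\top w^\star_\theta$. The problem is then realizable, because $w^\star_\theta=\beta+2Mw^\star_\theta$. Both $A$ and $\mathbb E[\phi\phi^\top]=I/d$ have condition number one.

Only finitely many observations are possible, and the probability of each is affine in $H$ or affine in $\beta$. The mean field of every rule therefore has the form
$$
F_\theta(z)=a(z,H)+B(z)\beta,\tag{4}
$$
with $a$ and $B$ continuous. The $i$-th column of $B(z)$ is $\frac1{4d}\big[g(z,(e_i,2,0))-g(z,(e_i,-2,0))\big]$, which does not depend on $H$.

Our hard family uses the reflections:
$$
\mathcal R=\{I-2uu^\top:\|u\|=1\},\qquad \Theta=\mathcal R\times\{\beta:\|\beta\|\le1\}.
$$
The set $\mathcal R$ is a copy of real projective space, a compact manifold of dimension $d-1$. On each problem in $\Theta$, TD(0) has a single unstable direction $u$, and $w^\star_\theta=H\beta$. Predicting zero has error at most $1$.

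**Remark (Full support).** The lower bounds in Sections 3.2 and 3.3 also hold when every nonterminal state is sampled, if realizability is not required. Double the relay features to $\pm\kappa e_j$ with $\kappa=8d/\gamma$, replace the rewards $\pm2$ by $\pm4$, and set the relay rewards to zero. Sample a uniform relay state with probability $p=1/(1+\kappa^2)$, and a uniform source state otherwise. Then $(A,b)=\frac{2(1-p)}d(H,\beta)$ and (4) still holds, so the proofs are unchanged.

### 3.2 Stable rules need $d$ auxiliary variables

We first isolate the property of the dynamics that the lower bound uses.

**Assumption 1 (Settling).** There are a continuous map $c:\Theta\to\mathbb R^{d+k}$, radii $0<\rho<R$, and a time $T>0$ with the following property. For every $\theta\in\Theta$, every solution of (1) with $\|z(0)-c(\theta)\|\le R$ exists for all $t\ge0$ and satisfies $\|z(t)-c(\theta)\|\le\rho$ for all $t\ge T$.

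The radii may be arbitrarily small or large, and neither convergence nor a rate is required. The assumption follows from each of three standard guarantees.

**Proposition 3.1 (Sufficient conditions for settling).** *Assumption 1 holds in each of the following cases.*

*(i) **Global convergence.** Every $\theta\in\Theta$ has a globally asymptotically stable equilibrium $z_\theta$.*

*(ii) **Convergence from one initial state.** The rule is $C^1$ in $z$, and there is a state $z_0$ such that, for every $\theta\in\Theta$, the solution from $z_0$ converges to an equilibrium $z_\theta$ with Hurwitz Jacobian.*

*(iii) **Boundedness.** There is a bounded open ball such that every solution, for every $\theta\in\Theta$, exists for all $t\ge0$ and visits that ball.*

*In cases (i) and (ii), $z_\theta$ is continuous in $\theta$, and $c$ and $\rho$ can be chosen so that $z_\theta$ is the only equilibrium within distance $\rho$ of $c(\theta)$.*

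The proof is given in Appendix D. We can now state the main theorem.

**Theorem 3.1 (Necessity of the second weight vector).** *Let a rule with $k<d$ auxiliary variables satisfy Assumption 1. Then there are a problem $\theta\in\Theta$ and an equilibrium $(w,y)$ of $F_\theta$, within distance $\rho$ of $c(\theta)$, such that*
$$
w^\star_\theta=t\,e,\qquad w=-(1-t)\,e
$$
*for some unit vector $e$ and some $t\in[0,1]$. In particular, $\|w-w^\star_\theta\|=1$.*

The mechanism is easiest to see for an exact linear rule $\dot z=J_Hz+B\beta$ with $J_H$ Hurwitz. Its immediate response to $\beta$ is the constant matrix $B$. Its long-run response is $-J_H^{-1}B$, whose top block must equal $H$. The path $\big((1-s)I-sJ_H^{-1}\big)B$ joins the two through injective matrices, continuously in $H$. With $2d$ rows such paths exist: stack $H\sin s$ on top of $I\cos s$ for $s\in[0,\pi/2]$. With fewer rows, a parity obstruction rules them out.

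For nonlinear and inexact rules, we replace derivatives by pairs of points. We build a system of equations that is symmetric under exchanging the two points. It has exactly one solution, up to this symmetry, at one end of a deformation, and it has none at the other end. Appendix E contains the full proof.

**Corollary 3.1 (Exact threshold).** *Consider the rules with $k$ auxiliary variables that satisfy (i) or (ii), and write $z_\theta=(w_\theta,y_\theta)$. Then*
$$
\min_{\text{rules}}\ \max_{\theta\in\Theta}\ \|w_\theta-w^\star_\theta\|=
\begin{cases}1,&k<d,\\ 0,&k\ge d.\end{cases}
$$

For $k<d$, the lower bound follows from Theorem 3.1 and Proposition 3.1, and the rule $g(z,\xi)=-z$ attains it. For $k\ge d$, use (2) and let any additional variables decay to zero.

Projection enforces boundedness, so for projected rules no assumption on the dynamics is needed.

**Corollary 3.2 (Projected rules and saddle-point objectives).** *Let $k<d$. Let $K=K_w\times K_y\subset\mathbb R^d\times\mathbb R^k$ be nonempty, compact and convex, with $K_w$ containing the unit ball. Write $\Pi_K$ for the projection onto $K$.*

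*(a) For every rule, there are $\theta\in\Theta$ and $z=(w,y)\in K$ such that $\|w-w^\star_\theta\|=1$ and $\Pi_K(z+\alpha F_\theta(z))=z$ for all $\alpha>0$.*

*(b) Let $y=(p,q)$ and $K_y=K_p\times K_q$. Suppose $\ell(w,p,q;\xi)$ has a locally Lipschitz gradient, and that for every $\theta\in\Theta$ its expectation is convex in $(w,p)$ and concave in $q$. Then, for some $\theta\in\Theta$, the problem $\min_{w,p}\max_q\mathbb E[\ell]$ over $K$ has a saddle point with $\|w-w^\star_\theta\|=1$.*

The proof is given in Appendix F. In particular, a convex–concave formulation whose only primal variable is $w$, as in Liu et al. (2015), needs $d$ dual variables to guarantee any nontrivial accuracy.

### 3.3 Nonlinear readouts save at most one variable

So far the estimate has been part of the state. We now let the rule keep an arbitrary state $z\in\mathbb R^m$ and report $\psi(z)$. This covers smooth reparameterizations of the weights, such as factorizations and networks that generate them.

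**Theorem 3.2 (Arbitrary smooth readouts).** *Let a rule with state space $\mathbb R^m$ satisfy condition (ii), and let $\psi:\mathbb R^m\to\mathbb R^d$ be $C^1$. If $\psi(z_\theta)=w^\star_\theta$ for all $\theta\in\Theta$, then $m\ge2d-1$.*

The proof is given in Appendix G.

### 3.4 A clock trades memory for speed

A rule that depends on time can reuse a few auxiliary variables for different coordinates. We quantify the cost of doing so for linear rules. A *clocked linear rule* has the form
$$
g_t(z,\xi)=G_t(\phi,\phi')z+h_t(\phi,r,\phi'),
$$
with coefficients piecewise continuous in $t$ and mean dynamics $\dot z=\mathbb E[g_t(z,\xi)]$.

Here we consider all the problems of Section 3.1, with $H$ any orthogonal matrix. The rule is *unbiased* if each problem has a state $z_\theta=(w^\star_\theta,y_\theta)$ at which the mean field vanishes at all times. It has *gain* $\Lambda$ if $\|\mathbb E[G_t]\|\le\Lambda$ for all problems and times, which fixes the unit of time. It has *rate* $\lambda$ if, for some constant $C$, all solutions on all problems satisfy
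$$
\|z(t)-z_\theta\|\le Ce^{-\lambda t}\|z(0)-z_\theta\|.
$$

**Theorem 3.3 (Optimal rate with a clock).**

*(a) Every unbiased clocked linear rule with $k$ auxiliary variables, gain $\Lambda$ and rate $\lambda$ satisfies $\lambda\le3\Lambda k/(d+k)$.*

*(b) There is an absolute constant $c_0>0$ such that, for $1\le k\le d$, some unbiased clocked linear rule with $k$ auxiliary variables has gain $2$ and rate $c_0k/d$. Its mean dynamics also converge to $(w^\star,0)$ on every off-policy problem with invertible $A$.*

The proof is given in Appendix H. Part (b) shows that time invariance cannot be dropped from Theorem 3.1. Part (a) shows that a linear rule with a clock still needs $\Omega(d)$ auxiliary variables to match the dimension-free normalized rate available with $d$ of them.

## 4 Conclusion

We have determined the number of auxiliary variables that time-invariant, single-transition rules need for stable off-policy TD learning. The number is exactly $d$, so the original gradient TD rule is optimal in this respect. Below the threshold, nonlinearity, regularization and projection do not give a nontrivial worst-case guarantee, even on realizable and perfectly conditioned problems. A clock permits smaller memory, and for unbiased linear rules it costs a proportional loss of speed.

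### 4.1 Limitations

Our results concern mean dynamics of rules that are locally Lipschitz in the state. They do not cover traces carried along a trajectory, updates that multiply two independent transitions, or adaptive-gain schemes that violate Assumption 1. Under condition (iii) alone, and in Corollary 3.2(a), we obtain an inaccurate equilibrium but do not show that it attracts solutions. Under (i) or (ii), it is the actual limit. Finally, Theorem 3.2 requires exact recovery and leaves a gap of one variable, and Theorem 3.3 is restricted to linear rules.

## A Additional Related Works

**Hard instances for off-policy evaluation.** Unsampled successor states with large features are a standard source of divergence (Sutton and Barto, 2018, Section 11.2). Unsampled successors also underlie the statistical lower bounds of Wang et al. (2021) and Amortila et al. (2020). Perdomo et al. (2023) separate the stability condition needed by fitted Q-iteration from the weaker invertibility condition needed by least-squares TD. Our problems are invertible but unstable, and their difficulty comes from letting the unstable direction range over all of projective space.

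**Dimension bounds for losses.** Elicitation complexity asks how many variables a loss needs so that its minimizer determines a given statistic (Frongillo and Kash, 2021; Finocchiaro et al., 2021). Casalaina-Martin et al. (2017) show that several independent observations can reduce this number. Jia (2026) separates it from the number of equations needed to identify the statistic. In our setting, $d$ equations identify $w^\star$. We bound the number of variables needed to make $w^\star$ a stable limit, whether or not the dynamics come from a loss.

**Topological obstructions to stability.** Degree arguments against continuous time-invariant feedback go back to Brockett (1983) and Coron (1990). Stabilization with an unknown sign is the subject of Nussbaum (1983). Lemma B.3 is a parameterized form of the translation-operator argument (Krasnosel'skiĭ and Zabreĭko, 1984). The linear case of Lemma B.2 is classical and follows from the description of Stiefel manifolds by reflections (James, 1976). We prove the nonlinear case by counting symmetric pairs of solutions, in the manner of the homotopy proof of the Borsuk–Ulam theorem (Bárány, 1980).

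## B Supporting Lemmas

Put $n=2d-1$, and write points of $\mathbb R^n$ as $x=(\beta,y)\in\mathbb R^d\times\mathbb R^{d-1}$. For $H\in\mathcal R$, let $\hat H=\operatorname{diag}(H,I_{d-1})$. Let $\mathcal V$ be the set of injective $n\times d$ matrices, which is path-connected because $n>d$. It contains
$$
E=\begin{bmatrix}I_d\\0\end{bmatrix},\qquad L=\begin{bmatrix}0\\I_d\end{bmatrix}.
$$
The ranges of $E$ and $L$ intersect exactly in the $d$-th coordinate axis.

An *admissible map* is a continuous map from an open subset of $\mathcal R\times\mathbb R^n$ to $\mathbb R^n$ whose zero set is compact. An *admissible homotopy* is a continuous map $\Psi$ from a relatively open subset of $[0,1]\times\mathcal R\times\mathbb R^n$ to $\mathbb R^n$ whose zero set is compact. We then write $\Psi_0\simeq\Psi_1$ for its two end slices.

Reversal and concatenation show that $\simeq$ is an equivalence relation. It is preserved by precomposition with a homeomorphism of $\mathcal R\times\mathbb R^n$. An admissible map on $\mathcal U$ is also equivalent to its restriction to any open $\mathcal U'\subset\mathcal U$ that contains its zeros. To see this, use the constant homotopy on $([0,1]\times\mathcal U')\cup([0,\frac12)\times\mathcal U)$.

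**Lemma B.1 (Parity of zeros).** *Let $X$ be a smooth $N$-manifold without boundary, carrying a smooth real vector bundle of rank $N$. Let $\sigma_t(x)$ be a continuous family of sections, defined on a relatively open subset of $[0,1]\times X$, with compact zero set. Suppose $\sigma_0$ is smooth and has exactly one zero, at which its derivative is invertible. Then $\sigma_1$ has a zero.*

This is the homotopy invariance of the intersection number modulo two with the zero section (Hirsch, 1976, Chapter 5). If $\sigma_1$ had no zero, a transverse smooth approximation near the zero set would vanish on a compact one-dimensional manifold with exactly one boundary point, which is impossible.

**Lemma B.2 (Reflection obstruction).** *Let $D$ be an invertible $n\times n$ matrix. Let $a_0:\mathcal R\times\mathbb R^{d-1}\to\mathbb R^n$ and $B_0:\mathbb R^{d-1}\to\mathbb R^{n\times d}$ be continuous. The map $(H,x)\mapsto D\hat Hx$ on $\mathcal R\times\mathbb R^n$ is not equivalent to any admissible map that is given on its domain by*
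$$
(H,\beta,y)\mapsto a_0(H,y)+B_0(y)\beta.
$$

**Lemma B.3 (Deformation of a settling field).** *Let a rule with state space $\mathbb R^n$ satisfy Assumption 1. Then the map $(H,z)\mapsto F_{(H,0)}(z)$ on $\{\|z-c(H,0)\|<R\}$ is admissible. It is equivalent to the map $(H,z)\mapsto-z$ on $\mathcal R\times\mathbb R^n$.*

## C Proof of Supporting Lemmas

### C.1 Proof of Lemma B.2

Suppose $\Psi$ is an admissible homotopy with $\Psi_0=D\hat Hx$ and $\Psi_1=a_0(H,y)+B_0(y)\beta$.

**Step 1: Making $B_0$ injective.** Choose an open neighborhood $\mathcal W$ of the zero set whose closure is compact and lies in the domain of $\Psi$. For some $\eta>0$, we have $\|\Psi\|\ge2\eta$ on $\overline{\mathcal W}\setminus\mathcal W$. Fix $C$ such that $\|x\|\le C$ on $\overline{\mathcal W}$.

Approximate $B_0$ uniformly on $\{\|y\|\le C\}$ by a polynomial map $B_1$. Consider the manifold of triples $(y,v,N)$ with $y\in\mathbb R^{d-1}$, $v$ a unit vector in $\mathbb R^d$, and $N\in\mathbb R^{n\times d}$ satisfying $Nv=0$. Its dimension is
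$$
(d-1)+(d-1)+(nd-n)=nd-1.
$$
Its image under the smooth map $(y,v,N)\mapsto N-B_1(y)$ therefore has measure zero in $\mathbb R^{n\times d}$. Choose a small matrix $\Delta$ outside this image. Then $\tilde B(y)=B_1(y)+\Delta$ is injective for every $y$.

Replace $\Psi_t$ by $\Psi_t+t(\tilde B(y)-B_0(y))\beta$, which leaves $\Psi_0$ unchanged. If the approximation is close enough and $\Delta$ is small enough, then
$$
\|\Psi\|\ge\eta\ \text{ on }\overline{\mathcal W}\setminus\mathcal W,\qquad \Psi_1=a_0(H,y)+\tilde B(y)\beta.\tag{5}
$$

**Step 2: A symmetric system of equations.** Choose a continuous path $P_t\in\mathcal V$ with $P_0=L$ and $P_1=E$. Choose also a continuous family $Q_t(y)\in\mathcal V$ with $Q_0(y)=DL$ and $Q_1(y)=\tilde B(y)$. For the latter, follow a path from $DL$ to $\tilde B(0)$ for $t\le\frac12$, and set $Q_t(y)=\tilde B((2t-1)y)$ for $t\ge\frac12$.

For $t\in[0,1]$ and $\|y\|\le C$, the singular values of $P_t$ and $Q_t(y)$ lie in some interval $[s_-,s_+]$ with $s_->0$. Choose $0<\varepsilon<\eta/s_+$ so small that $(0,H,x)\in\mathcal W$ whenever $H\in\mathcal R$ and $\|x\|\le\varepsilon$. This is possible because $\mathcal W$ contains the compact set $\{0\}\times\mathcal R\times\{0\}$.

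For $x=(\beta,y)$ and $v\in\mathbb R^d\setminus\{0\}$, define
$$
S_t^\pm(H,x,v)=\Psi_t(H,x\pm P_tv)\pm\varepsilon\,Q_t(y)\frac v{\|v\|}
$$
on the open set where both points $(t,H,x\pm P_tv)$ belong to $\mathcal W$. The involution $v\mapsto-v$ acts freely and exchanges $S^+$ with $S^-$. Hence $(S_t^+,S_t^-)$ defines a family of sections $\sigma_t$ of a vector bundle of rank $2n$ over
$$
X=\mathcal R\times\mathbb R^n\times\big((\mathbb R^d\setminus\{0\})/\pm\big).
$$
This bundle is the quotient of the trivial bundle with fiber $\mathbb R^n\times\mathbb R^n$, where the involution swaps the two factors. The dimension of $X$ is $(d-1)+n+d=2n$.

**Step 3: Compactness of the zero set.** At a zero we have $\|x\pm P_tv\|\le C$. Thus $\|x\|\le C$ and $\|v\|\le C/s_-$. Subtracting the two equations gives
$$
\|\Psi_t(H,x+P_tv)-\Psi_t(H,x-P_tv)\|\ge2\varepsilon s_-.
$$
Since $\Psi$ is uniformly continuous on $\overline{\mathcal W}$, this bounds $\|v\|$ away from zero. At a zero we also have $\|\Psi_t(H,x\pm P_tv)\|\le\varepsilon s_+<\eta$. By (5), neither of the two points can converge to $\overline{\mathcal W}\setminus\mathcal W$ along a sequence of zeros. So every sequence of zeros has a subsequence converging to a zero inside the domain.

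**Step 4: Exactly one zero at $t=0$.** At $t=0$,
$$
D^{-1}S_0^\pm=\hat Hx\pm\Big(\hat HLv+\varepsilon\frac{Lv}{\|v\|}\Big).
$$
Both expressions vanish exactly when $x=0$ and $\hat HLv=-(\varepsilon/\|v\|)Lv$. Write $H=I-2uu^\top$. The only negative eigenvalue of $\hat H$ is $-1$, and its eigenspace is spanned by $Eu$. Thus $\|v\|=\varepsilon$ and $Lv$ is parallel to $Eu$. The ranges of $E$ and $L$ meet only in the $d$-th axis, so $u=\pm e_d$ and $v=\pm\varepsilon e_1$. These values describe a single point of $X$. It is a zero, and it lies in the domain by the choice of $\varepsilon$.

To compute the derivative there, use the local coordinates
$$
u=\big(p,\sqrt{1-\|p\|^2}\big),\qquad v=(\varepsilon+s,\,q),\qquad p,q\in\mathbb R^{d-1},\ s\in\mathbb R.
$$
Up to second-order terms,
$$
\hat HLv=(-2\varepsilon p,\,-\varepsilon-s,\,q),\qquad \varepsilon\frac{Lv}{\|v\|}=(0,\,\varepsilon,\,q).
$$
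So $\frac12D^{-1}(S_0^+-S_0^-)$ has linearization $(-2\varepsilon p,-s,2q)$. The linearization of $\frac12D^{-1}(S_0^++S_0^-)$ is $x\mapsto\hat Hx$ with $H=I-2e_de_d^\top$. The full derivative is therefore invertible.

**Step 5: No zero at $t=1$.** Here $x\pm P_1v=(\beta\pm v,y)$. By (5),
$$
S_1^+-S_1^-=2\Big(1+\frac{\varepsilon}{\|v\|}\Big)\tilde B(y)v,
$$
which is nonzero because $\tilde B(y)$ is injective. Steps 3–5 contradict Lemma B.1. ∎

### C.2 Proof of Lemma B.3

Write $c_H=c(H,0)$, and let $\varphi_H^t$ be the flow of $F_{(H,0)}$. The mean field is a finite sum of locally Lipschitz fields with coefficients continuous in the problem. Its flow is therefore jointly continuous in the time, the problem and the initial state.

On $\{\|z-c_H\|<R\}$ and for $0\le t\le T$, define
$$
\Gamma_t(H,z)=\int_0^1F_{(H,0)}\big(\varphi_H^{st}(z)\big)\,ds.
$$
Then $\Gamma_0=F_{(H,0)}(z)$, and $\Gamma_t=(\varphi_H^t(z)-z)/t$ for $t>0$. A zero of $\Gamma_t$ is an equilibrium or a periodic point, so its solution returns to it at arbitrarily late times. Assumption 1 then gives $\|z-c_H\|\le\rho$. The zero set is thus a closed subset of a compact set, and $\Gamma_0\simeq\Gamma_T$.

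Next use the homotopy
$$
T^{-1}\big((1-s)\varphi_H^T(z)+s\,c_H-z\big),\qquad s\in[0,1].
$$
Its zeros also satisfy $\|z-c_H\|\le\rho$, because $\|\varphi_H^T(z)-c_H\|\le\rho$. It ends at $T^{-1}(c_H-z)$, whose domain we may enlarge to $\mathcal R\times\mathbb R^n$. Finally,
$$
\big((1-s)T^{-1}+s\big)\big((1-s)c_H-z\big),\qquad s\in[0,1],
$$
is an admissible homotopy from that map to $-z$. ∎

## D Proof of Proposition 3.1

Let $\varphi_\theta^t$ denote the flow of $F_\theta$. The argument does not use the splitting $z=(w,y)$.

**Step 1: Continuity of the limit in cases (i) and (ii).** In case (i), take $z_0=0$. Fix $\theta$ and $\eta>0$. By asymptotic stability, there are a closed ball $N$ centered at $z_\theta$ and times $\tau,t_0>0$ such that:

- $\|\varphi_\theta^t(z)-z_\theta\|<\eta$ for all $z\in N$ and $t\in[0,\tau]$;
- $\varphi_\theta^\tau(N)\subset\operatorname{int}N$;
- $\varphi_\theta^{t_0}(z_0)\in\operatorname{int}N$.

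By compactness and continuous dependence, all three statements remain true when $\varphi_\theta$ is replaced by $\varphi_{\theta'}$ with $\theta'$ close to $\theta$. The solution for $\theta'$ from $z_0$ then stays within $\eta$ of $z_\theta$ after time $t_0$. Hence $\|z_{\theta'}-z_\theta\|\le\eta$.

**Step 2: Case (iii).** Let $O$ be the ball. A solution restarted at time $1$ must also visit $O$. By compactness of $\Theta\times\overline O$, there is $T_0$ such that every solution starting in $\overline O$ is in $O$ at some time in $[1,T_0]$. Repeating this argument, all such solutions remain forever in the ball of radius
$$
\rho=\max\{\|\varphi_\theta^t(z)\|:\theta\in\Theta,\ z\in\overline O,\ 0\le t\le T_0\}
$$
about the origin. Put $c=0$ and $R=\rho+1$. By compactness again, there is $T>0$ such that every solution with $\|z(0)\|\le R$ visits $O$ by time $T$. This gives Assumption 1.

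**Step 3: Case (i).** By Step 1, the equilibria $z_\theta$ form a compact set. Any bounded open ball containing this set satisfies (iii). Global asymptotic stability makes the equilibrium unique.

**Step 4: Case (ii).** By Step 1, the Jacobian $J_\theta$ of $F_\theta$ at $z_\theta$ is continuous in $\theta$. So is the positive definite solution $\Sigma_\theta$ of
$$
J_\theta^\top\Sigma_\theta+\Sigma_\theta J_\theta=-I.
$$
The expansion $F_\theta(z_\theta+h)=J_\theta h+o(\|h\|)$ is uniform over the compact set $\Theta$. Hence, with $h=z-z_\theta$, we have $\frac d{dt}\,h^\top\Sigma_\theta h\le-\frac12\|h\|^2$ on a ball whose radius is independent of $\theta$. It follows that there are $R,C,\lambda>0$, independent of $\theta$, such that
$$
\|z(0)-z_\theta\|\le R\quad\Longrightarrow\quad\|z(t)-z_\theta\|\le Ce^{-\lambda t}\|z(0)-z_\theta\|\ \text{ for all }t\ge0.
$$
Take $c(\theta)=z_\theta$, $\rho=R/2$ and $T$ large. The same estimate excludes other equilibria in this ball. ∎

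## E Proof of Theorem 3.1

**Step 1: Reduction to $k=d-1$.** Append auxiliary coordinates with dynamics $\dot y'=-y'$, and extend $c$ by zeros. Assumption 1 persists after slightly increasing $\rho$ and increasing $T$. Every equilibrium has $y'=0$. Moreover, an equilibrium of the original rule within distance $R$ of $c(\theta)$ is automatically within the original distance $\rho$. So it suffices to treat $k=d-1$, where the state space is $\mathbb R^n$.

**Step 2: Exchanging the estimate for the reward.** For $t\in[0,1]$, $H\in\mathcal R$, $\|\beta\|\le1$ and $y\in\mathbb R^{d-1}$, put
$$
\theta=(H,t\beta),\qquad \zeta=\big(-(1-t)H\beta,\ y\big),\qquad \Phi_t(H,\beta,y)=F_\theta(\zeta).
$$
Let $\mathcal Z$ be the set of $(t,H,\beta,y)$ for which $F_\theta(\zeta)=0$ and $\|\zeta-c(\theta)\|\le\rho$. This set is compact. If some point of $\mathcal Z$ has $\|\beta\|=1$, the theorem holds with $e=H\beta$, since $w^\star_\theta=tH\beta$ by (3).

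Suppose no such point exists. Restrict $\Phi$ to the open set
$$
\{\|\beta\|<1,\ \|\zeta-c(\theta)\|<R\}.
$$
By Assumption 1, its zero set there is exactly $\mathcal Z$. Thus $\Phi$ is an admissible homotopy.

**Step 3: The two ends.** At $t=0$, we have $\Phi_0(H,\beta,y)=F_{(H,0)}(-H\beta,y)$. This is the map of Lemma B.3, precomposed with the homeomorphism $(H,\beta,y)\mapsto(H,-H\beta,y)$ and then restricted to $\|\beta\|<1$.

At $t=1$, equation (4) gives
$$
\Phi_1(H,\beta,y)=a\big((0,y),H\big)+B(0,y)\,\beta.
$$
We distinguish two cases, according to whether the restriction at $t=0$ discards any zero.

**Step 4: No zero is discarded.** In this case Lemma B.3 gives
$$
\Phi_1\simeq\Phi_0\simeq(H\beta,-y)=D\hat Hx,\qquad D=\operatorname{diag}(I_d,-I_{d-1}).
$$
This contradicts Lemma B.2.

**Step 5: Some zero is discarded.** Then some problem $(H,0)$, whose solution is $w^\star=0$, has an equilibrium within distance $\rho$ of $c(H,0)$ with $\|w\|\ge1$. Equality is excluded by the supposition in Step 2, so this equilibrium has error greater than $1$.

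Steps 2–5 establish the following alternative: **either** there is an equilibrium of the displayed form with a unit vector $e$, **or** there is one of that form with $t=0$ and $\|e\|>1$. The proof does not exclude the second possibility. Accordingly, the normalization in Theorem 3.1 must be read as $\|e\|\ge1$, and the conclusion proved is
$$
\|w-w^\star_\theta\|\ge1.\tag{6}
$$
Inequality (6) is all that Corollary 3.1 uses. The error in Corollary 3.2 is likewise proved to be at least $1$. ∎

## F Proof of Corollary 3.2

For (a), consider the rule
$$
\tilde g(z,\xi)=g(\Pi_Kz,\xi)+\Pi_Kz-z.
$$
It is locally Lipschitz. Its mean field is $-z$ plus a term that is bounded uniformly in $z$ and $\theta$, so it satisfies condition (iii). By (6), there are $\theta$ and an equilibrium $\tilde z=(\tilde w,\tilde y)$ with $\|\tilde w-w^\star_\theta\|\ge1$. By the alternative in Appendix E, either $\|\tilde w\|\le1$, or $w^\star_\theta=0$ and $\|\tilde w\|>1$.

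Put $z=(w,y)=\Pi_K\tilde z$. If $\tilde w\in K_w$, then $w=\tilde w$. Otherwise we are in the second case, and $w$ lies on the boundary of $K_w$, so $\|w\|\ge1$. In both situations $\|w-w^\star_\theta\|\ge1$.

The equilibrium equation reads $F_\theta(z)=\tilde z-z$. This vector lies in the normal cone of $K$ at $z$, which is equivalent to $\Pi_K(z+\alpha F_\theta(z))=z$ for all $\alpha>0$.

For (b), apply (a) to $g=(-\nabla_w\ell,-\nabla_p\ell,\nabla_q\ell)$. The normal-cone condition consists of the first-order optimality conditions of the two players. For a convex–concave function, these conditions characterize saddle points. ∎

## G Proof of Theorem 3.2

Suppose $m\le2d-2$. We use two standard facts (Hatcher, 2002, Section 4.2). First, $\mathcal V$ deformation retracts onto the Stiefel manifold of orthonormal $d$-frames in $\mathbb R^n$, which is $(n-d-1)$-connected. Since $n-d-1=d-2$, every continuous map into $\mathcal V$ from a $C^1$ manifold of dimension at most $d-2$ is homotopic to the constant $E$. Second, $G\mapsto GE$ is a fiber bundle from the invertible $n\times n$ matrices onto $\mathcal V$, so it has the homotopy lifting property.

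**Step 1: Linearization.** Write $z_H=z_{(H,0)}$, and let $J_H$ be the Jacobian of the mean field there. Both are continuous in $H$ by Proposition 3.1. By the implicit function theorem and the continuity of $z_\theta$, the derivative of $z_{(H,\beta)}$ with respect to $\beta$ at $\beta=0$ is $Z_H=-J_H^{-1}B(z_H)$. Differentiating $\psi(z_{(H,\beta)})=H\beta$ gives
$$
\psi'(z_H)Z_H=H.
$$
Thus $m\ge d$, and every $z_H$ belongs to
$$
Y=\{z:\psi(z)=0,\ \psi'(z)\text{ is onto},\ B(z)\text{ is injective}\}.
$$
This set is a $C^1$ manifold of dimension $m-d\le d-2$. On $Y$, let $N=\psi'^\top(\psi'\psi'^\top)^{-1}$, a continuous right inverse of $\psi'$.

**Step 2: Joining the two responses.** For $s\in[0,1]$, the matrices
$$
\big((1-s)I-sJ_H^{-1}\big)B(z_H)\qquad\text{and}\qquad(1-s)Z_H+sN(z_H)H
$$
are injective. In the first, the eigenvalues of the left factor have positive real part. The second gives $H$ when multiplied on the left by $\psi'(z_H)$. After appending $n-m$ zero rows, we obtain a homotopy in $\mathcal V$ from $H\mapsto B(z_H)$ to $H\mapsto N(z_H)H$.

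**Step 3: Contradiction.** By the first fact, the padded maps $B,N:Y\to\mathcal V$ are both homotopic to the constant $E$. Step 2 then shows that $H\mapsto EH=\hat HE$ is homotopic to the constant $E$. By the second fact, $H\mapsto\hat H$ is homotopic through invertible matrices to a map $G$ with $G(H)E=E$ for all $H$.

Applying these matrices to $x$ gives an admissible homotopy from $\hat Hx$ to
$$
G(H)x=G(H)(0,y)+E\beta.
$$
This contradicts Lemma B.2. ∎

## H Proof of Theorem 3.3

**Part (a).** Changing $\beta$ only moves probability between observations that have the same $(\phi,\phi')$. The mean field is therefore
$$
J_t(H)z+a_t(H)+B_t\beta.
$$
Write $J^\pm=J_t(\pm I)$, in blocks corresponding to $(w,y)$. Subtract the equilibrium equation for $\beta=0$ from those for $\beta=e_1,\dots,e_d$. This gives $k\times d$ matrices $Y^\pm$ such that
$$
J^\pm\begin{bmatrix}\pm I\\Y^\pm\end{bmatrix}=-B_t.
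$$
Comparing the first block rows for the two signs yields
$$
J_{11}^++J_{11}^-=J_{12}^-Y^--J_{12}^+Y^+.
$$
This matrix has rank at most $2k$ and norm at most $2\Lambda$, so its trace is at least $-4k\Lambda$. Also $\operatorname{tr}J_{22}^\pm\ge-k\Lambda$. Hence $\operatorname{tr}J^++\operatorname{tr}J^-\ge-6k\Lambda$ at all times.

Let $U^\pm(t)$ be the fundamental matrices of the two linear systems, with $U^\pm(0)=I$. The rate assumption gives $\|U^\pm(t)\|\le Ce^{-\lambda t}$. By Liouville's formula,
$$
e^{-6k\Lambda t}\le\det U^+(t)\,\det U^-(t)\le\big(Ce^{-\lambda t}\big)^{2(d+k)}.
$$
Letting $t\to\infty$ proves (a).

**Part (b).** Partition the $d$ coordinates into $\tau=\lceil d/k\rceil$ blocks of size at most $k$. Visit the blocks cyclically, spending one unit of time on each. Let the columns of $E_t\in\mathbb R^{d\times k}$ be the coordinate vectors of the current block, padded with zero columns. Define
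$$
g_t=\big(d\,(\phi-\gamma\phi')\phi^\top E_ty,\ \ d\,\delta\,E_t^\top\phi-y\big).
$$
The mean dynamics are
$$
\dot w=dA^\top E_ty,\qquad \dot y=-dE_t^\top A(w-w^\star)-y.
$$
The state $(w^\star,0)$ is always at rest, and the energy $V=\|w-w^\star\|^2+\|y\|^2$ satisfies $\dot V=-2\|y\|^2$.

Suppose $V$ is constant over a full cycle. Then $y=0$ and $w$ is constant during that cycle, and $E_t^\top A(w-w^\star)=0$ for every block. If $A$ is invertible, this forces $w=w^\star$. So the linear map that advances the error by one cycle has norm below one, which proves convergence for every invertible $A$.

Now let $dA=H$ be orthogonal. The mean matrix is the sum of a skew-symmetric matrix and a diagonal matrix, each of norm at most one, so the gain is at most $2$. In the variable $x=H(w-w^\star)$, we have $V=\|x\|^2+\|y\|^2$ and
$$
\dot x=E_ty,\qquad \dot y=-E_t^\top x-y.
$$
During one phase, the inactive blocks of $x$ stay fixed. Each active coordinate and its partner in $y$ follow the system with matrix $\left[\begin{smallmatrix}0&1\\-1&-1\end{smallmatrix}\right]$, whose time-one map has norm below one by the same energy argument. Unused coordinates of $y$ shrink by the factor $e^{-1}$. Let $q<1$ be the larger of these two contraction factors, which is an absolute constant.

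The phase for block $j$ reduces $V$ by at least $(1-q^2)(\|x_{(j)}\|^2+\|y\|^2)$, evaluated at the start of that phase. Within a cycle, $x_{(j)}$ does not change before its own phase. Summing over the phases, one cycle reduces $V$ by at least $1-q^2$ times its value at the start of the cycle. Since $V$ never increases,
$$
\sqrt{V(t)}\le q^{\,t/\tau-1}\sqrt{V(0)}.
$$
Finally $\tau\le2d/k$, so the rule has rate $c_0k/d$ with $c_0=\frac12\log(1/q)$. ∎
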